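\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}

\title{Synthetic-Powered FDR Control by Optional Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{SynthBH} procedure of Lee, Bashari, Dobriban, and Romano uses synthetic data of unknown quality in multiple testing, and controls the false discovery rate (FDR) under a PRDS-type positive dependence condition.
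We give a short, self-contained proof of this guarantee, covering the weighted and unweighted procedures together, with the original assumptions and constants.
The contribution of each null hypothesis is bounded by a multiple of a normalized indicator $M_{k^*}$, evaluated at the rejection index $k^*$.
The dependence condition says directly that $\E M_{\max(k^*,r)}$ is nondecreasing in $r$, and at the largest $r$ the index is no longer random.
This replaces the expansion over the number of rejections and the telescoping estimate used in earlier proofs.
The Benjamini--Yekutieli theorem is a special case.
\end{abstract}

\section{Introduction}

Control of the \emph{false discovery rate} (FDR) \citep{benjamini1995controlling} is the usual goal when many hypotheses are tested together.
Recently, \citet{lee2026synthetic} proposed \texttt{SynthBH}, a variant of the Benjamini--Hochberg (BH) procedure in which synthetic data may lower each p-value by a limited amount.
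Their main theorem states that, under positive regression dependence (PRDS), this raises the FDR bound by at most a chosen tolerance $\eps$, however poor the synthetic data are.

The difficulty in such theorems is that each p-value is compared with a threshold that depends on that same p-value.
For independent p-values, optional stopping deals with this at once, by trading the random threshold for a fixed one \citep{storey2004strong}.
Under PRDS the martingale property is lost.
The standard proofs therefore split the FDR according to the number of rejections, bound each piece by a difference of conditional probabilities, and reassemble the pieces.

This suggests a question:
\emph{Can the random threshold be traded for a fixed one directly, when the p-values are only positively dependent?}
We show that it can.

\section{Normalized Indicators}

{\bf Setting.}
There are $m$ hypotheses $H_1,\ldots,H_m$. The true ones are indexed by $I_0$, and $m_0=|I_0|$.
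Each $H_j$ comes with two $[0,1]$-valued statistics.
The real-data p-value $p_j$ is \emph{valid}: $\PP(p_j\le t)\le t$ for all $t\ge0$ if $j\in I_0$.
The pooled-data p-value $\tilde p_j$ need not be valid.
With $\wedge$ and $\vee$ denoting minimum and maximum, the synthetic-powered p-value of \citet{lee2026synthetic} is
\begin{equation}\label{eqn:spp}
\tilde p_j^{\delta}=p_j\wedge\bigl(\tilde p_j\vee(p_j-\delta)\bigr),\qquad \delta\ge0.
\end{equation}
It is at least $p_j-\delta$, and it is a continuous nondecreasing function of $(p_j,\tilde p_j)$.

{\bf From a random index to a fixed one.}
\texttt{SynthBH} selects an index $k^*\in\{0,\ldots,m\}$ and makes at least $k^*$ rejections.
It can reject $H_j$ only if $p_j\le c_jk^*$, for a constant $c_j$.
For a fixed null $j$, consider the \emph{normalized indicators}
\begin{equation}\label{eqn:M}
M_r=\frac{\One{p_j\le c_jr}}{\PP(p_j\le c_jr)},\qquad r=0,\ldots,m.
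\end{equation}
The contribution of $H_j$ to the false discovery proportion is at most $c_jM_{k^*}$, and our proof is the chain
\[
\E M_{k^*}\le\E M_{k^*\vee1}\le\cdots\le\E M_{k^*\vee m}=\E M_m\le1.
\]

{\bf Why no martingale is needed.}
The textbook proof of optional stopping for a submartingale uses one fact: the increment from time $r$ to time $r+1$ has nonnegative expectation on the event that we have stopped by time $r$.
Now, integrating against $M_r$ is the same as conditioning on $p_j\le c_jr$.
So PRDS says that $M_{r+1}-M_r$ has nonnegative expectation on every increasing event, and $\{k^*\le r\}$ is such an event.
The increasing events take the place of the filtration.

\subsection{Key Contributions}

{\bf A shorter proof at full strength.}
We prove both parts of the main theorem of \citet{lee2026synthetic}, restated as Theorem~\ref{thm:main}, from one pointwise bound and one identity.
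The proof (Appendix~\ref{app:main}) uses no lemma and no cited result, not even the optional stopping theorem.
It allows ties, zero weights, and discrete or conservative p-values.

{\bf An exact account of the dependence.}
Without PRDS, the same two lines give an FDR bound with an explicit correction term.
For BH with uniform null p-values, this bound is an equality (Proposition~\ref{prop:general}).

\section{Related Work}\label{sec:related}

{\bf FDR control under positive dependence.}
\citet{benjamini2001control} proved that BH controls the FDR under PRDS.
The shortest proof we know is that of \citet{finner2009false}, as presented by \citet[Theorem~2]{wang2022elementary}; this is the proof that \citet{lee2026synthetic} adapt.
\citet{blanchard2008two} separate such arguments into a deterministic \emph{self-consistency} condition and a probabilistic \emph{dependency control} inequality, and we keep this division.
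Their Lemma~3.2(ii), applied to the pair $(p_j,k^*)$, would also yield Theorem~\ref{thm:main}.
However, that lemma contains the whole difficulty, and is itself proved by discretizing and telescoping; see also the superuniformity lemma of \citet{ramdas2019unified}.
Recent work on improving BH continues to rely on this analysis \citep{goeman2026uniform,ramdas2026anchored}.

{\bf Identities for step-up procedures.}
The closest precedent for our key step is the work of \citet{sarkar2002some}; see in particular \citet[Remark~2.1]{sarkar2008simes}.
Sarkar expresses error rates through the increments of $\One{p_j\le t_r}/r$, where the $t_r$ are critical values.
His identities come from splitting by the number of rejections, leaving one p-value out, and summing by parts.
The sign of each term is then found by conditioning on the exact value of $p_j$ and applying a covariance inequality.
We divide by $\PP(p_j\le t_r)$ instead of $r$, so the sign of each increment is the hypothesis itself.

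{\bf Martingales and e-values.}
Normalized indicators appear as a reverse martingale in the proof of \citet{storey2004strong} for independent null p-values.
The idea of testing increments against increasing functions, rather than against a filtration, underlies the demimartingales of \citet{newman1982associated}.
Bounding each null's contribution by a multiple of a variable with mean at most one is how \citet{wang2022false} analyze the e-BH procedure.
These ingredients are known. Our contribution is to combine them into a direct proof under PRDS, which we have not seen elsewhere.

\section{FDR Control for Synthetic-Powered Testing}

\subsection{Notations}
Let $[m]=\{1,\ldots,m\}$ and $\mathbf p=(p_1,\ldots,p_m,\tilde p_1,\ldots,\tilde p_m)$.
A Borel set $A\subset\R^{2m}$ is \emph{increasing} if raising coordinates of a point of $A$ keeps it in $A$. We then also call the event $\{\mathbf p\in A\}$ increasing.
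The FDR of a rejection set $\Rej$ is $\E[\,|\Rej\cap I_0|/(|\Rej|\vee1)\,]$.

\subsection{Review of the \texttt{SynthBH} Procedure}
Fix $\alpha,\eps\in(0,1)$ and weights $w_j\ge0$ with $\sum_{j=1}^m w_j=m$.
For $k\in[m]$, let $T_k$ be the $k$-th smallest of the numbers $(\tilde p_j^{\,kw_j\eps/m})_{j\in[m]}$.
Weighted \texttt{SynthBH} computes
\begin{equation}\label{eqn:proc}
k^*=\max\{k\in[m]:T_k\le\alpha k/m\},
\qquad
\Rej=\{j\in[m]:\tilde p_j^{\,k^*w_j\eps/m}\le T_{k^*}\},
\end{equation}
with $k^*=0$ and $\Rej=\emptyset$ if no $k$ qualifies.
Unweighted \texttt{SynthBH} is the case $w_j\equiv1$.
Throughout, we put
\[
c_j=(\alpha+w_j\eps)/m.
\]

\subsection{Theoretical Guarantee}

The dependence condition is that of \citet{lee2026synthetic}. It conditions on $p_j\le x$, and is thus weaker than the version that conditions on $p_j=x$.

\begin{definition}\label{def:prds}
The vector $\mathbf p$ is \emph{PRDS on $I_0$ with respect to $(p_1,\ldots,p_m)$} if, for each $j\in I_0$ and each increasing set $A$, the map $x\mapsto\PP(\mathbf p\in A\mid p_j\le x)$ is nondecreasing on $\{x:\PP(p_j\le x)>0\}$.
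\end{definition}

When $\PP(p_j\le x)=0$, we set probabilities conditional on $p_j\le x$ to zero. Likewise, we set $M_r=0$ when the denominator in \eqref{eqn:M} vanishes.
Such values of $x$ lie below all others, so the map in Definition~\ref{def:prds} is then nondecreasing on all of $\R$.

\begin{theorem}[\citealp{lee2026synthetic}]\label{thm:main}
Let $p_1,\ldots,p_m$ be valid, and let $\mathbf p$ satisfy Definition~\ref{def:prds}. Then weighted \texttt{SynthBH} has
\[
\FDR\le\sum_{j\in I_0}c_j=\frac{m_0}{m}\alpha+\frac{\eps}{m}\sum_{j\in I_0}w_j\le\frac{m_0}{m}\alpha+\eps.
\]
In particular, unweighted \texttt{SynthBH} has $\FDR\le(m_0/m)(\alpha+\eps)$.
\end{theorem}

To see what the proof in Appendix~\ref{app:main} saves, consider the argument in \citet{wang2022elementary}, transferred to this setting.
Both proofs start from the same facts: $|\Rej|\ge k^*$, rejecting $H_j$ forces $p_j\le c_jk^*$, and $k^*$ is nonincreasing in $\mathbf p$.
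The earlier proof then
(i) expands each null's contribution over the events $\{k^*=r\}$;
(ii) factors each term and applies validity;
(iii) writes $\PP(k^*=r\mid p_j\le c_jr)$ as a difference of two tail probabilities;
(iv) uses PRDS to change the conditioning event in one of them; and
(v) telescopes the resulting sum.
In our proof, validity is applied pointwise, and PRDS is applied exactly as stated.
The remark that $k^*\vee r$ and $k^*\vee(r+1)$ differ only when $k^*\le r$ replaces steps (i), (iii), and (v).

\section{Application: Bounds Without PRDS}

Dependence enters the proof only through the signs of the numbers
\[
\Delta_{j,r}=\PP\bigl(k^*\le r\mid p_j\le c_j(r+1)\bigr)-\PP\bigl(k^*\le r\mid p_j\le c_jr\bigr),\qquad 0\le r<m.
\]
Keeping them gives the following analogue of Sarkar's identities.

\begin{proposition}[FDR under arbitrary dependence]\label{prop:general}
If $p_1,\ldots,p_m$ are valid, then weighted \texttt{SynthBH} has
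\[
\FDR\le\sum_{j\in I_0}c_j\Bigl(1-\sum_{r=0}^{m-1}\Delta_{j,r}\Bigr).
\]
Equality holds if all the $\tilde p_j$ are zero and, for each $j\in I_0$, $p_j$ is uniform on $[0,1]$ and $mc_j\le1$.
\end{proposition}

When all the $\tilde p_j$ are zero and $w_j\equiv1$, the procedure is BH at level $\alpha+\eps$, and Definition~\ref{def:prds} is the usual weak form of PRDS.
Hence Theorem~\ref{thm:main} contains the PRDS theorem of \citet{benjamini2001control}.

\section{Discussion}

FDR control for \texttt{SynthBH}, and for BH under PRDS, follows by raising the rejection index until it is constant.
The best earlier argument was already short, and we use the same instances of PRDS as it does: expanding $\E M_{k^*\vee r}$ over the values of $k^*$ recovers its partially telescoped sums.
This is to be expected, since Proposition~\ref{prop:general} shows that, for BH with uniform nulls, these instances determine the FDR exactly.
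The simplification is that the expansion is never needed.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $j\in I_0$, and let $M_r=\One{p_j\le c_jr}/\PP(p_j\le c_jr)$ as in \eqref{eqn:M}.

\paragraph{Bounding one null's contribution.}
If $j\in\Rej$, then \eqref{eqn:spp} and \eqref{eqn:proc} give $|\Rej|\ge k^*\ge1$ and $p_j-k^*w_j\eps/m\le T_{k^*}\le\alpha k^*/m$, so that $p_j\le c_jk^*$.
Since $\PP(p_j\le c_jr)\le c_jr$ for every $r$, we have almost surely
\begin{equation}\label{eqn:pointwise}
\frac{\One{j\in\Rej}}{|\Rej|\vee1}\le c_jM_{k^*}.
\end{equation}

\paragraph{Raising the index.}
Let $0\le r<m$.
Each $T_k$ is a continuous nondecreasing function of $\mathbf p$, being an order statistic of such functions.
Hence the event $\{k^*\le r\}=\bigcap_{k>r}\{T_k>\alpha k/m\}$ is increasing.
The indices $k^*\vee r$ and $k^*\vee(r+1)$ equal $r$ and $r+1$ on this event, and coincide off it. Therefore
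\begin{equation}\label{eqn:step}
\E M_{k^*\vee(r+1)}-\E M_{k^*\vee r}
=\PP\bigl(k^*\le r\mid p_j\le c_j(r+1)\bigr)-\PP\bigl(k^*\le r\mid p_j\le c_jr\bigr),
\end{equation}
which is nonnegative by Definition~\ref{def:prds}.
Thus $\E M_{k^*}=\E M_{k^*\vee0}\le\E M_{k^*\vee m}=\E M_m\le1$.
Taking expectations in \eqref{eqn:pointwise} and summing over $j\in I_0$ gives $\FDR\le\sum_{j\in I_0}c_j$. \qed

\begin{remark}
The standard quantile coupling gives a second reason for $\E M_{k^*}\le1$, which is not needed above.
Let $W$ be uniform on $(0,1)$.
For each $r\in[m]$ with $\PP(p_j\le c_jr)>0$, put $K_r=\min\{k:\PP(k^*\le k\mid p_j\le c_jr)\ge W\}$.
Then $K_r$ has the law of $k^*$ given $p_j\le c_jr$, and by PRDS it is nonincreasing in $r$.
A nonincreasing function has at most one fixed point, so the events $\{K_r=r\}$ are disjoint, and $\E M_{k^*}=\sum_r\PP(K_r=r)\le1$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:general}}

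Neither \eqref{eqn:pointwise} nor the identity \eqref{eqn:step} uses PRDS.
The latter gives $\E M_{k^*}=\E M_m-\sum_{r=0}^{m-1}\Delta_{j,r}$, and the bound follows from $\E M_m\le1$.

Now let all the $\tilde p_j$ be zero, and put $S_k=\{j:p_j\le c_jk\}$.
Then $\tilde p_j^{\,kw_j\eps/m}\le\alpha k/m$ exactly when $j\in S_k$, so $k^*$ is the largest $k\in\{0,\ldots,m\}$ with $|S_k|\ge k$.
The sets $S_k$ grow with $k$, so maximality forces $|S_{k^*}|=k^*$.
As $\Rej\subset S_{k^*}$ and $|\Rej|\ge k^*$, we get $\Rej=S_{k^*}$.
For $w_j\equiv1$, this is the BH rejection set at level $\alpha+\eps$.
Finally, if $p_j$ is uniform and $mc_j\le1$, then $\PP(p_j\le c_jr)=c_jr$ for $0\le r\le m$.
Hence \eqref{eqn:pointwise} is an equality and $\E M_m=1$. \qed

\end{document}
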